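# The Power Envelope for Localizing High-Dimensional Signal and Its Attainment Via Score Projection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Imaging and genetic studies seek the locations at which a high-dimensional variable is associated with an outcome, and the direction of each association. Projecting the score vector onto a subspace makes weak effects visible, but the resulting map has no error guarantee for the original locations. We determine how much power any procedure can have if it must control the directional false discovery rate of the unprojected scores at every parameter value. The answer holds separately at each distribution, for any number of locations and any dependence among them. If the scores of one subject have mean $\mu$ and covariance $\Omega$, the number of subjects needed to localize a region is governed by the root mean square of $\Omega_{ij}/(\mu_i\mu_j)$ over pairs of locations in the region. One further term appears when normality is replaced by a bound on fourth moments. The constants depend only on the error tolerances. This sample size can be smaller than that of location-wise testing by a power of the size of the region. It is attained by thresholding an accurate estimate, such as a projected score, and applying one lack-of-fit test. For normal scores and every symmetric log-concave prior, we obtain necessary and sufficient conditions for valid localization with power tending to one.

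## 1 Introduction

Associations between a brain image and a phenotype are often weak at each location and spread over many. A regional summary may then be clearly significant while almost no single location is. The investigator would like to use the strength of the summary to identify the locations involved.

Vandekar, Reiss and Shinohara (2017) approach this problem by projecting the $p$-dimensional score vector onto an $r$-dimensional subspace $\mathbb L$. Their *post hoc* procedure controls the family-wise error rate of the projected scores. It does not control errors at the original locations: in their simulations, the false discovery rate (FDR) of the unprojected scores ranges from 0.01 to 0.79, depending on the basis. They ask whether thresholding the projected scores can give valid inference for the unprojected ones. They also suggest regularization as a replacement for the choice of a basis.

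Behind their question lies a more general one: how many subjects are needed to localize a signal, if the error guarantee must hold whether or not the assumed structure is correct? In this paper we answer it for every distribution of the scores with bounded fourth moments. Let $\mu$ and $\Omega$ be the mean and covariance of one subject's scores. The sample size for a set $A$ of locations is

$$
N(A)=\Bigg\{\frac1{|A|^2}\sum_{i,j\in A}\frac{\Omega_{ij}^2}{\mu_i^2\mu_j^2}\Bigg\}^{1/2}+\max_{j\in A}|\mu_j|^{-4/3}, \tag{1}
$$

where the second term is omitted for normal scores. A constant multiple of $N(A)$ subjects suffices. Conversely, a valid procedure that reliably reports a set must have enough subjects, by this measure, for most of that set. The converse applies even to procedures designed with full knowledge of the true distribution.

Several methods use spatial structure to gain power in multiple testing (Zhang et al., 2011; Sun et al., 2015; Tansey et al., 2018). Their guarantees rely on a model for the signal or on asymptotic conditions. Lei and Fithian (2018) allow side information with finite-sample validity under independence, and Fithian and Lei (2022) treat known dependence. These results do not bound the power of all valid procedures. Lower bounds have mainly concerned sparse signals that exceed the noise level, in the worst case over their positions (Arias-Castro and Chen, 2017; Rabinovich et al., 2020; Abraham et al., 2024). Kania et al. (2026) give optimal rates for using a predicted mean vector to test a single global null.

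The closest work concerns honest confidence sets. With independent errors, a fourth root of the dimension limits the size of confidence balls (Li, 1989; Baraud, 2004) and of bands with average coverage (Cai et al., 2014). The same root appears in estimating the proportion of nonnull effects (Brennan et al., 2020). Checking an estimate on held-out data is the method of Robins and van der Vaart (2006), and our converse uses the mixture method of Ingster and Suslina (2003). To our knowledge, the characterization of FDR power at each distribution, under arbitrary dependence and unequal effects, is new. It rests on one quadratic program, whose solution gives both the locations that can be reported and an undetectable perturbation that reverses signs at the others.

Section 2 states the characterization. Section 3 gives a procedure that turns any estimated map into valid inference for the unprojected scores. Section 4 studies maps obtained by projection and by regularization. Proofs are in the Appendix.

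Throughout, $\|M\|_F$ is the Frobenius norm, $M_A$ is the principal submatrix indexed by $A$, and $\preceq$ is the positive semidefinite order. We write $a\vee b$ for $\max(a,b)$ and $\Phi$ for the standard normal distribution function.

## 2 The Power Envelope

### 2.1 The envelope for finite-dimensional parameters

We observe $n$ independent copies of a vector $U=(U_1,\dots,U_p)$ with law $P$, mean $\mu$ and covariance $\Omega$. Their average $S$ is the score vector. In a generalized linear model with canonical link, $U$ is a subject's image multiplied by that subject's residual under the null. The nuisance parameter is held fixed, for example at an estimate from other subjects.

We consider two models. The *moment model* contains every law with $\mathbb EU_j^4\le1$ for all $j$; any known bounds on the fourth moments reduce to this by rescaling. The *normal model* is $\{N(\mu,\Omega):\mu\in\mathbb R^p\}$, with $\Omega$ known and arbitrary.

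A procedure, possibly randomized, returns $d\in\{-1,0,1\}^p$. Location $j$ is a discovery if $d_j\ne0$, and a true discovery if $d_j\mu_j>0$. Let $R$ count the discoveries, $T$ the true discoveries, and $T(D)$ the true discoveries in a set $D$. The false discovery proportion is $\mathrm{FDP}=(R-T)/(R\vee1)$. Its expectation is the directional FDR (Benjamini and Yekutieli, 2005), which bounds the usual FDR. Let $H=\{j:\mu_j\neq0\}$ and $s=|H|$.

**Definition 2.1.** A procedure is *valid at level $q$* if $\mathbb E(\mathrm{FDP})\le q$ under every law in the model. Its *power* at a law $P$ with $s\ge1$ is $\mathbb E_PT/s$. The *envelope* $\mathrm{Pow}_q(P,n)$ is the supremum of the power at $P$ over all procedures that use $n$ subjects and are valid at level $q$.

**Definition 2.2.** For $i,j\in H$ let $K_{ij}=\Omega_{ij}/(\mu_i\mu_j)$. For nonempty $A\subset H$, define $N(A)$ by (1) in the moment model and by $N(A)=\|K_A\|_F/|A|$ in the normal model. Set $N(\varnothing)=0$. The *localizable fraction* is

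$$
\Gamma_P(x)=\max\{|A|/s:\ A\subset H,\ N(A)\le x\}.
$$

The main theorem states that $\Gamma_P$ is the optimal power curve, up to a constant rescaling of the sample size.

**Theorem 2.3.** *For every $q,\epsilon\in(0,1)$ there is a constant $C$, depending only on $q$ and $\epsilon$, with the following property. Let $p\ge1$ and $n\ge3$. Let $P$ be any law with $s\geq1$, either in the normal model or in the moment model with $\max_j\mathbb E_PU_j^4\le1/2$. Then*

$$
\Gamma_P(n/C)-\epsilon\ \le\ \mathrm{Pow}_q(P,n)\ \le\ \Gamma_P(Cn)+4q+\epsilon .
$$

The bound $1/2$ leaves room to perturb $P$ within the model. An additive term of order $q$ is unavoidable, because a procedure may report a fixed map with probability $q$ without looking at the data.

The converse also holds region by region, so it remains informative when the region of interest is a small part of $H$.

**Theorem 2.4.** *For every $\epsilon\in(0,1)$ there is a constant $C$, depending only on $\epsilon$, with the following property. Let $P$ be as in Theorem 2.3, let $n\geq1$, and let $D\subset H$ be nonempty. There is a set $A\subset D$ with $N(A)\le Cn$ such that every procedure valid at level $q$ satisfies*

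$$
\mathbb E_P\,\frac{T(D\setminus A)}{R\vee|D|}\le3q+\epsilon .
$$

The set $A$ does not depend on the procedure. If some procedure with small $q$ reports nearly all of $D$ and little else, then $A$ must contain nearly all of $D$. Theorems 2.4 and 2.3 are proved in Appendices A.3 and A.4.

Two consequences can be read from (1). First, up to constants, the envelope depends on $P$ only through $|\mu_j|$ and $|\Omega_{ij}|$. Second, replacing $P$ by the product of its marginals can only increase $\Gamma_P$. Thus, when validity is required for every $\mu$, correlation cannot improve the order of the sample size.

### 2.2 The envelope as $p\to\infty$

No constant above depends on $p$, so the number of locations may grow at any rate. Suppose $\mu$ and $\Omega$ are sampled from continuous functions on a compact domain, with $\mu$ bounded away from zero on a region. As a regular grid is refined, the sum in (1) is a Riemann sum for the average of $\Omega(u,v)^2/\{\mu(u)\mu(v)\}^2$ over pairs of points in the region. Finer resolution therefore carries no multiplicity penalty.

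Enlarging the region, in contrast, can reduce the sample size. Consider the normal model with unit variances and $|\mu_j|=a$ on $H$. Let $k=s^2/\|\Omega_H\|_F^2$, which equals the number of blocks if $H$ consists of equal, independent, perfectly correlated blocks. Then

$$
N(H)=a^{-2}k^{-1/2}.
$$

If the rows of $\Omega_H$ have equal length, deleting a quarter of the locations changes this by at most a constant factor. High power is then possible exactly when $a\sqrt n$ is of order $k^{-1/4}$ or larger.

The procedure of Benjamini and Hochberg (1995) rejects only p-values below $q$, so its power is at most $q+a\sqrt n$. It needs of order $\sqrt k$ times as many subjects.

## 3 *Post hoc* Inference for the Unprojected Scores

Let $\nu\in\mathbb R^p$ be a *pilot map*, such as a thresholded projected score. If $\nu_j\neq0$ and the sign of $\nu_j$ would be a false discovery, then $(\mu_j/\nu_j-1)^2\ge1$. The average of these squared relative errors over a set therefore bounds its FDP. That average can be estimated much more precisely than any one of its terms. We first select a set on which it can be estimated precisely enough.

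**Definition 3.1.** Let $M$ be a positive semidefinite matrix indexed by a nonempty set $B$, and let $x>0$. Let $w$ be the maximizer of least norm, over $[0,1]^B$, of the concave function

$$
\sum_{j\in B}w_j-\frac1{2x^2|B|}\sum_{i,j\in B}w_iw_jM_{ij}^2. \tag{2}
$$

The *core of $M$ at level $x$* is $\{j:w_j=1\}$.

Fix $q,\epsilon\in(0,1)$ and put $\eta=q\epsilon/48$. The procedure uses three groups of $m$ subjects, all independent of $\nu$.

1. In the moment model, let $B=\{j:\nu_j^2\ge m^{-3/2}/\eta\}$, and for $i,j\in B$ let $\hat K_{ij}$ be the average of $U_iU_j/(\nu_i\nu_j)$ in the first group. In the normal model, let $B=\{j:\nu_j\ne0\}$ and $\hat K_{ij}=\Omega_{ij}/(\nu_i\nu_j)$. If $B$ is empty, report nothing.
2. Let $A$ be the core of $\hat K$ at level $\eta m$. If $|A|<\epsilon|B|$, report nothing.
3. Let $S'$ and $S''$ be the score vectors of the second and third groups, and compute
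$$
W=\frac1{|A|}\sum_{j\in A}\Big(\frac{S_j'}{\nu_j}-1\Big)\Big(\frac{S_j''}{\nu_j}-1\Big).
$$
If $W\le q/4$, report every $j\in A$ with the sign of $\nu_j$. Otherwise report nothing.

**Theorem 3.2.** *In either model, this procedure is valid at level $q$ for every pilot map. Moreover, let*

$$
H_\nu=\{j:\nu_j\neq0\},\qquad \mathcal E=\sum_{j\in H_\nu}(\mu_j/\nu_j-1)^2 .
$$

*For every $D\subset H$ with $N(D)\le q\epsilon^2m/288$,*

$$
\mathbb E(T\mid\nu)\ \ge\ |D\cap H_\nu|-2\epsilon|D\cup H_\nu|-12\,\mathcal E/q .
$$

The proof is in Appendix A.2. Validity places no condition on the pilot. The basis, its dimension and the threshold may all be chosen from the pilot subjects by any method. A poor choice costs power only.

## 4 Specifying the Pilot Map

The envelope allows a different procedure at each $P$. We now give conditions under which a single procedure, with an estimated pilot, attains it. This section uses the normal model. The pilot is computed from a fourth group of $m$ subjects, with score vector $S^0$.

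### 4.1 Projection onto a subspace

Let $\Pi$ be a projection matrix whose range $\mathbb L$ has dimension $r\geq1$, and let $v_j=(\Pi\Omega\Pi^T)_{jj}$. Let $c$ be the family-wise threshold of Vandekar et al. (2017) at level $\epsilon$. That is, $c$ is the smallest nonnegative number for which, with probability at least $1-\epsilon$,

$$
|(\Pi S^0-\Pi\mu)_j|\le c\sqrt{v_j/m}\quad\text{for all }j. \tag{3}
$$

Put $t^2=c^2\vee\{12/(q\epsilon)\}$. Set $\nu_j=(\Pi S^0)_j$ if $|(\Pi S^0)_j|>t\sqrt{v_j/m}$, and $\nu_j=0$ otherwise.

**Theorem 4.1.** *With this pilot, the procedure of Section 3 is valid at level $q$. If $\mu\in\mathbb L\setminus\{0\}$, then for every $D\subset H$ with $N(D)\le q\epsilon^2m/288$ its power is at least*

$$
s^{-1}\big|\{j\in D:|\mu_j|>2t\sqrt{v_j/m}\}\big|-4\epsilon .
$$

*If also $\Pi\Omega\Pi^T\preceq\Omega$, its power is at least*

$$
\Gamma_P\Big(\frac{\epsilon m}{24\,t^2\sqrt r}\Big)-5\epsilon .
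$$

The last condition holds for the orthogonal projection onto principal components of $\Omega$. It also holds for the generalized least squares projection onto any subspace.

The value $c^2$ is at most the $1-\epsilon$ quantile of $\chi^2_r$. Hence one procedure matches the envelope at every $\mu\in\mathbb L$, up to a factor in sample size that depends only on $r$, $q$ and $\epsilon$. The proof is in Appendix A.5.

### 4.2 Regularization

A symmetric convex penalty, when its negative exponential is integrable, defines a log-concave prior on $\mu$ that is invariant under $\mu\mapsto-\mu$. Such priors include centered Gaussian fields, Laplace priors on wavelet coefficients, and uniform laws on symmetric convex sets. They may be supported on a subspace. For this whole class, we can say exactly when valid localization is possible.

Let $n\to\infty$, and let $p$, $\Omega$ and the prior vary arbitrarily with $n$. Call localization *consistent* if there are procedures valid at levels $q_n\to0$ whose power, averaged over the prior, tends to one. Validity is still required at every $\mu\in\mathbb R^p$.

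**Theorem 4.2.** *Let $\Omega$ be nonsingular, and let the prior be symmetric and log-concave with marginal variances $\sigma_j^2>0$. Localization is consistent if and only if*

$$
\frac1p\sum_{j=1}^p\frac{\mathbb E\,\mathrm{Var}(\mu_j\mid S)}{\sigma_j^2}\to0 \tag{4}
$$

*and there are sets $A_n$ with $|A_n|/p\to1$ such that*

$$
\Bigg\{\frac1{p^2}\sum_{i,j\in A_n}\frac{\Omega_{ij}^2}{\sigma_i^2\sigma_j^2}\Bigg\}^{1/2}=o(n). \tag{5}
$$

*When both hold, the procedure of Section 3 with a thresholded posterior mean as its pilot is consistent.*

The proof is in Appendix A.6. Condition (4) is needed even by an analyst who trusts the prior. Condition (5) is the entire additional cost of validity when the prior may be wrong.

For example, let the noise and the prior be stationary Gaussian fields on a periodic grid, with covariance eigenvalues $\omega_k$ and $\lambda_k$. The two conditions become

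$$
\sum_k\frac{\lambda_k\omega_k}{n\lambda_k+\omega_k}=o\Big(\sum_k\lambda_k\Big),\qquad
\Big(\sum_k\omega_k^2\Big)^{1/2}=o\Big(n\sum_k\lambda_k\Big).
$$

With white noise and a prior spread equally over $r$ components, they reduce to

$$
n\,\mathbb E\|\mu\|^2\gg r+\sqrt p .
$$

In this example, valid inference for the unprojected scores costs the same order as inference for the projected scores exactly when $r$ is at least of order $\sqrt p$.

### 4.3 Maps that cannot be estimated

Theorem 3.2 asks the pilot to approximate the magnitudes of the effects, although only their signs are reported. Such a requirement cannot be dropped, even if all the signs are known in advance.

**Theorem 4.3.** *Let $\Omega=I$. For every integer $k\ge2$ and every $\epsilon\in(0,1)$ there are constants $L,c_0>0$ such that, if $a>0$ and $na^2\le c_0p^{-1/k}$, every procedure valid at level $q$ has power at most $q+\epsilon$ at some $\mu\in[a,La]^p$.*

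At each such $\mu$, the envelope is already near one when $na^2$ is a large multiple of $p^{-1/2}$. Thus the ability of a projection to estimate the map is essential to the gain. The proof, in Appendix A.7, uses moment matching as in Lepski et al. (1999).

## 5 Discussion

We have characterized the optimal power of directional FDR control at each distribution, under arbitrary dependence. Thresholded projected scores do support inference for the unprojected scores once a lack-of-fit test is added. Formula (1) gives the sample size at which this becomes possible, and no valid procedure can improve its order.

The results have several limitations. The constants are large, and the procedure was designed for a finite-sample proof; we have not evaluated it on data. The theorems treat $q$ and $\epsilon$ as fixed, so they do not describe the passage from FDR to family-wise control. The converse in Theorem 2.4 counts sign errors, and procedures that only test exact zeros are not covered by it. Finally, Theorem 4.3 shows that the envelope need not be attainable uniformly over a class of maps that cannot be estimated. The optimal sample size for such classes under general dependence remains open.

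## APPENDIX A

### A.1 Two lemmas

**Lemma A.1.** *In Definition 3.1, let $A$ be the core and put $\gamma=w/(x|B|)$. Then:*

*(a) $\sum_j\gamma_j\le1/x$ and $\sum_{i,j}\gamma_i\gamma_jM_{ij}^2\le1$;*

*(b) $\sum_i\gamma_iM_{ij}^2\ge x$ for every $j\in B\setminus A$;*

*(c) $\|M_A\|_F\le x|B|$;*

*(d) $|D\setminus A|\le\|M_D\|_F/x$ for every $D\subset B$.*

*Proof.* The matrix $Q=(M_{ij}^2)$ has nonnegative entries and is positive semidefinite by the Schur product theorem. The $j$th partial derivative of (2) is $1-(Q\gamma)_j/x$. Optimality gives $(Q\gamma)_j\ge x$ when $w_j<1$, which is (b), and $(Q\gamma)_j\le x$ when $w_j>0$.

Since $w_j\le1$, we have $\sum_j\gamma_j\le1/x$. Hence $\gamma^TQ\gamma\le x\sum_j\gamma_j\le1$, which proves (a). Since $1_A\le w$, we have $\|M_A\|_F^2\le w^TQw\le x^2|B|^2$, which is (c). Finally, by (b) and the Cauchy–Schwarz inequality,

$$
x|D\setminus A|\le1_D^TQ\gamma\le(1_D^TQ1_D)^{1/2}=\|M_D\|_F .\qquad\square
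$$

**Lemma A.2.** *Let $\xi,\xi'$ be independent standard normal vectors and let $Y=\xi^TM\xi'$, where $\|M\|_F\le b\le1/2$. Then $\mathbb Ee^{Y}\le(1-b^2)^{-1/2}$ and $\mathbb Ee^{|Y|}\le1+2b$.*

*Proof.* Integrating over $\xi$ and then $\xi'$ gives $\mathbb Ee^{\pm Y}=\det(I-M^TM)^{-1/2}\le(1-b^2)^{-1/2}$. Also $\mathbb E|Y|\le b$ and $e^{|y|}\le|y|+2\cosh y-1$. The second claim follows because $2\{(1-b^2)^{-1/2}-1\}\le b$ for $b\le1/2$. $\square$

### A.2 Proof of Theorem 3.2

Condition on $\nu$ throughout. If $B$ is empty nothing is reported, so for validity we may assume it is not.

*The statistic $W$.* Define

$$
\Delta=\frac1{|A|}\sum_{j\in A}\Big(\frac{\mu_j}{\nu_j}-1\Big)^2,\qquad
V=\Big(\frac{\Omega_{ij}}{m|A|\nu_i\nu_j}\Big)_{i,j\in A},\qquad \rho=\|V\|_F,
$$

with $\Delta=\rho=0$ if $A$ is empty. Given the first group, $W=(e+Z')^T(e+Z'')$. Here $e$ is fixed with $\|e\|^2=\Delta$, and $Z',Z''$ are independent and centered with covariance $V$. So the conditional mean of $W$ is $\Delta$, and its conditional variance is

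$$
2e^TVe+\rho^2\le2\Delta\rho+\rho^2. \tag{A1}
$$

We claim that

$$
\mathbb E(|A|\rho)\le2\eta|B|. \tag{A2}
$$

In the normal model this follows from Lemma A.1(c). In the moment model let $\tilde K=\mathbb E\hat K$. Since $\mathbb EU_i^2U_j^2\le1$, every fixed $F\subset B$ satisfies

$$
\mathbb E\|\hat K_F-\tilde K_F\|_F\le m^{-1/2}\sum_{j\in F}\nu_j^{-2}. \tag{A3}
$$

For $F=B$ the right side is at most $\eta m|B|$. A covariance matrix is dominated by the matrix of second moments, so $0\preceq m|A|V\preceq\tilde K_A$. Therefore

$$
m|A|\rho\le\|\tilde K_A\|_F\le\|\hat K_A\|_F+\|\hat K_B-\tilde K_B\|_F .
$$

The first term on the right is at most $\eta m|B|$ by Lemma A.1(c). This proves (A2).

*Validity.* If $A$ is reported, then $\mathrm{FDP}\le\Delta$. If $\Delta>q/2$, reporting requires $W\le\Delta/2$. By (A1) and Chebyshev's inequality, this has conditional probability at most

$$
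\min\{1,\ 8\rho/\Delta+4\rho^2/\Delta^2\}\le12\rho/\Delta .
$$

Thus the conditional expectation of the FDP is always at most $q/2+12\rho$. It is zero unless $|A|\ge\epsilon|B|$. By (A2),

$$
\mathbb E(\mathrm{FDP})\le q/2+24\eta/\epsilon=q .
$$

*Power.* The hypothesis is $N(D)\le\eta\epsilon m/6$. Let $b=|D\cup H_\nu|$ and

$$
D'=\{j\in D\cap H_\nu:|\mu_j/\nu_j-1|\le1/2\}.
$$

Then $|D'|\ge|D\cap H_\nu|-4\mathcal E$, so the claim is immediate if $D'$ is empty. On $D'$ the pilot has the correct sign, and $\nu_j^{-2}\le\frac94\mu_j^{-2}$.

In the normal model, $D'\subset B$ and $\|\hat K_{D'}\|_F\le\frac94|D|N(D)$.

In the moment model, each $j\in D'$ has $\nu_j^{-2}\le\frac94N(D)^{3/2}\le\eta m^{3/2}$, so again $D'\subset B$. We have $\tilde K_{ij}=(K_{ij}+1)\mu_i\mu_j/(\nu_i\nu_j)$, and $|\mu_j|\le1$. Hence

$$
\|\tilde K_{D'}\|_F\le\tfrac94(\|K_D\|_F+|D|)\le\tfrac94|D|N(D).
$$

Since $N(D)\le m$, the right side of (A3) for $F=D'$ is also at most $\frac94|D|N(D)$.

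In both models, Lemma A.1(d) now gives

$$
\mathbb E|D'\setminus A|\le\frac{9|D|N(D)}{2\eta m}\le\frac34\epsilon b .
$$

Every location in $D'\cap A$ is a true discovery unless the procedure reports nothing at step 2 or step 3. Stopping at step 2 loses at most $\epsilon b$ locations. Stopping at step 3 loses at most $4|A||W|/q$. By (A1), the conditional mean of $|W|$ is at most $2\Delta+\rho$. Using $|A|\Delta\le\mathcal E$ and (A2), the expected loss at step 3 is at most

$$
\frac4q(2\mathcal E+2\eta b)=\frac{8\mathcal E}q+\frac{\epsilon b}6 .
$$

The total loss from $|D\cap H_\nu|$ is at most $4\mathcal E+8\mathcal E/q+(\frac34+1+\frac16)\epsilon b\le12\mathcal E/q+2\epsilon b$. $\square$

### A.3 Proof of Theorem 2.4

Fix $\delta\in(0,1/20]$, and put $N_1=2n/\delta$ and $N_2=N_1/\delta^2$. Here $\mu$ always denotes the mean under $P$. For $j\in D$ let

$$
\phi_j=\frac{|D|\,1\{d_j\mu_j>0\}}{R\vee|D|}\in[0,1],
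$$

averaged over any randomization in the procedure. Say that a law with mean $\mu'$ *reverses* $j$ if $\mu_j'\mu_j\le0$. Under any law $Q$ in the model, validity implies

$$
q\ge\frac1{|D|}\sum_{j\in D:\ Q\text{ reverses }j}\mathbb E_Q\phi_j. \tag{A4}
$$

We treat the moment model first.

*Step 1: very small effects.* Let $J=\{j\in D:|\mu_j|<N_1^{-3/4}\}$ and $\theta=\delta/n=2/N_1$. Let $z_j=-\mu_j/\theta$ on $J$ and $z_j=0$ elsewhere. Let $Q$ draw from $P$ with probability $1-\theta$ and equal $z$ otherwise.

The fourth moments of $Q$ are at most $1/2+(N_1\theta)^{-3}\le1$. Its mean at $j\in J$ is $-\theta\mu_j$, so it reverses all of $J$. The laws $Q^n$ and $P^n$ are within $\delta$ in total variation. By (A4),

$$
\mathbb E_P\frac{T(J)}{R\vee|D|}\le q+\delta. \tag{A5}
$$

*Step 2: a random perturbation.* Let $B=D\setminus J$. If $B$ is empty, take $A=\varnothing$ and use (A5). Otherwise let $A$ be the core of $K_B$ at level $N_2$, with weights $\gamma$ from Lemma A.1.

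Inner products and norms of functions are taken under $P$. For $j\in B$ let $x_j=(U_j-\mu_j)/\mu_j$. These functions have mean zero, $\langle x_i,x_j\rangle=K_{ij}$, and $\|x_j\|_4\le2N_1^{3/4}$. With independent standard normal $\xi_i$, define the random function

$$
g=N_1^{-1/2}\sum_{i\in B}\sqrt{\gamma_i}\,\xi_ix_i .
$$

By Lemma A.1(b), for $j\in B\setminus A$ the variable $\langle g,x_j\rangle$ is centered normal with variance at least $N_2/N_1=\delta^{-2}$. Hence

$$
\mathbb P(\langle g,x_j\rangle\le-2)\ge1/2-\delta. \tag{A6}
$$

Let $g'$ be an independent copy of $g$. By Lemma A.1(a), $n\langle g,g'\rangle$ is a bilinear form in $\xi,\xi'$ whose matrix has Frobenius norm at most $n/N_1=\delta/2$. Lemma A.2 gives

$$
\mathbb Ee^{n|\langle g,g'\rangle|}\le1+\delta. \tag{A7}
$$

By Minkowski's inequality and $\sum_i\gamma_i\le1/N_2$,

$$
\mathbb E\|g\|_4^4=\frac3{N_1^2}\Big\|\sum_i\gamma_ix_i^2\Big\|_2^2\le\frac3{N_1^2}\Big(\frac{4N_1^{3/2}}{N_2}\Big)^2=\frac{48\delta^4}{N_1}.
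$$

So the event $G=\{N_1\|g\|_4^4\le1/128\}$ has probability at least $1-6144\delta^4\ge1-\delta$.

*Step 3: turning $g$ into a law.* Let $h=g1\{|g|>1/4\}$ and $f=g-h+\mathbb E_Ph$. Since $g$ has mean zero and $|g-h|\le1/4$, we have $|\mathbb E_Ph|\le1/4$, $\mathbb E_Pf=0$ and $|f|\le1/2$. Thus $dP_g=(1+f)\,dP$ defines a law in the moment model. Its mean at $j\in B$ is

$$
\mu_j\{1+\langle g,x_j\rangle-\langle h,x_j\rangle\}.
$$

Since $|h|\le16|g|^3$, Hölder's inequality shows that on $G$,

$$
|\langle h,x_j\rangle|\le32(N_1\|g\|_4^4)^{3/4}<1 .
$$

Hence $P_g$ reverses $j$ on the event $E_j=G\cap\{\langle g,x_j\rangle\le-2\}$. By (A6), $\mathbb P(E_j)\ge1/2-2\delta$ for $j\in B\setminus A$.

*Step 4: the perturbation cannot be detected, even given $E_j$.* Let primes denote objects built from $g'$. Pointwise,

$$
|(g-h)(g'-h')-gg'|\le16(g^4+g'^4).
$$

Also $|h|\le64g^4$, so $|\mathbb E_Ph\,\mathbb E_Ph'|\le16\|g\|_4^4$. On $G\cap G'$ it follows that

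$$
n|\langle f,f'\rangle-\langle g,g'\rangle|\le\frac{48n}{128N_1}=\frac{3\delta}{16}.
$$

Let $\ell_g=dP_g^n/dP^n$, so that $\mathbb E_P(\ell_g\ell_{g'})=(1+\langle f,f'\rangle)^n$. Write $\mathbb E_\xi$ for expectation over the perturbation. By (A7),

$$
\mathbb E_P\big[\mathbb E_\xi\{1_{E_j}(\ell_g-1)\}\big]^2
=\mathbb E_{\xi,\xi'}\big[1_{E_j}1_{E_j'}\{(1+\langle f,f'\rangle)^n-1\}\big]
\le e^{3\delta/16}(1+\delta)-1\le2\delta .
$$

Since $0\le\phi_j\le1$, the Cauchy–Schwarz inequality gives, for $j\in B\setminus A$,

$$
\mathbb E_\xi\big(1_{E_j}\mathbb E_{P_g}\phi_j\big)\ge(1/2-2\delta)\,\mathbb E_P\phi_j-\sqrt{2\delta}.
$$

Apply (A4) with $Q=P_g$ and average over $\xi$. This yields

$$
\mathbb E_P\frac{T(B\setminus A)}{R\vee|D|}\le2q+4\delta+2\sqrt{2\delta}. \tag{A8}
$$

*Step 5: conclusion.* If $|A|\ge\delta|D|$, Lemma A.1(c) gives $N(A)\le N_2/\delta+N_1\le4n/\delta^4$. Otherwise replace $A$ by the empty set, which adds at most $\delta$ to the left side of (A8). Adding (A5), we obtain

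$$
\mathbb E_P\frac{T(D\setminus A)}{R\vee|D|}\le3q+6\delta+2\sqrt{2\delta}.
$$

Choose $\delta$ so that $6\delta+2\sqrt{2\delta}\le\epsilon$.

*The normal model.* Take $J=\varnothing$, and let $G$ be the sure event. Define $g$ as before, so (A6) and (A7) still hold. Set $dP_g=\exp(g-\|g\|_2^2/2)\,dP$. This law is normal with covariance $\Omega$, and its mean at $j\in B$ is $\mu_j(1+\langle g,x_j\rangle)$. Moreover, $\mathbb E_P(\ell_g\ell_{g'})=e^{n\langle g,g'\rangle}$. Thus (A8) and Step 5 follow in the same way. $\square$

### A.4 Proof of Theorem 2.3

For the first inequality, apply Theorem 3.2 with $m=\lfloor n/3\rfloor\ge n/5$, with $\epsilon/2$ in place of $\epsilon$, and with the fixed pilot $\nu$ equal to the mean of $P$. This procedure is valid throughout the model. At $P$ it has $H_\nu=H$ and $\mathcal E=0$, so its power is at least $\Gamma_P(q\epsilon^2n/5760)-\epsilon$.

For the second inequality, apply Theorem 2.4 with $D=H$, and write $T'=T(H\setminus A)\le s$. At least $(R-s)_+$ discoveries are false, so

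$$
\frac{T'}s-\frac{T'}{R\vee s}\le\frac{(R-s)_+}{R\vee s}\le\mathrm{FDP}.
$$

Hence $\mathbb E_PT/s\le|A|/s+4q+\epsilon\le\Gamma_P(Cn)+4q+\epsilon$. $\square$

### A.5 Proof of Theorem 4.1

Validity follows from Theorem 3.2. Let $\mu\in\mathbb L$, so that $\Pi\mu=\mu$, and let $G$ be the event (3). On $G$ we have $H_\nu\subset H$, and $H_\nu$ contains every $j$ with $|\mu_j|>2t\sqrt{v_j/m}$.

A location with $v_j=0$ contributes nothing to $\mathcal E$. Any other location contributes at most $m(\Pi S^0-\mu)_j^2/(t^2v_j)$, which has mean $t^{-2}$. Thus

$$
\mathbb E(\mathcal E1_G)\le s/t^2\le q\epsilon s/12 .
$$

Apply Theorem 3.2 on $G$ and use $T\ge0$ on its complement. Since $\mathbb P(G)\ge1-\epsilon$, the first power bound follows.

For the second, the matrix with entries $(\Pi\Omega\Pi^T)_{ij}/(\mu_i\mu_j)$, $i,j\in D$, has rank at most $r$ and lies between $0$ and $K_D$. Its trace therefore satisfies

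$$
\sum_{j\in D}v_j/\mu_j^2\le\sqrt r\,\|K_D\|_F\le\sqrt r\,sN(D).
$$

Suppose $N(D)\le\epsilon m/(24t^2\sqrt r)$. By Markov's inequality, at most $\epsilon s$ locations in $D$ have $|\mu_j|\le2t\sqrt{v_j/m}$. Also $N(D)\le q\epsilon^2m/288$, because $t^2\ge12/(q\epsilon)$. Now apply the first bound to the largest such $D$. $\square$

### A.6 Proof of Theorem 4.2

We use the following standard facts. Linear images and marginals of log-concave laws are log-concave, and integrating a log-concave function over some of its variables preserves log-concavity (Prékopa, 1973). A centered log-concave variable of unit variance has density at most one, and its fourth moment is bounded by an absolute constant.

The next lemma shows that, under symmetry and log-concavity, recovering a sign requires estimating the value.

**Lemma A.3.** *For every $\epsilon>0$ there is $\beta>0$ with the following property. Let $(X,Y)\in\mathbb R\times\mathbb R^p$ have an even log-concave density, with $\mathrm{Var}X=1$. If the sign of $X$ can be predicted from $Y$ with error probability at most $\beta$, then $\mathbb E\,\mathrm{Var}(X\mid Y)\le\epsilon$.*

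*Proof.* Let $f$ be the density, fix $0<\delta\le L$, and put

$$
\psi(x)=\int\min\{f(x-\delta,y),f(x+\delta,y)\}\,dy .
$$

This function is even and log-concave, so it is nonincreasing in $|x|$. For $|x|<\delta$, the points $x-\delta$ and $x+\delta$ have opposite signs. Thus $\int_{-\delta}^\delta\psi$ is at most the Bayes error for the sign of $X$, which is at most $\beta$. Also $\int_{|x|>L}\psi\le\mathbb P(|X|>L)$. Therefore

$$
\int\psi\le\beta L/\delta+L^{-2}.
$$

For fixed $y$, log-concavity implies that the two shifted densities cross at some point $x_0$. The integral of their minimum is then the mass of $f(\cdot,y)$ outside $[x_0-\delta,x_0+\delta]$. Hence, if $X'$ is a conditionally independent copy of $X$ given $Y$, we have $\mathbb P(|X-X'|>2\delta)\le2\int\psi$. It follows that

$$
2\,\mathbb E\,\mathrm{Var}(X\mid Y)=\mathbb E(X-X')^2\le4\delta^2+\big\{32\,\mathbb EX^4\,(\beta L/\delta+L^{-2})\big\}^{1/2}.
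$$

Choose $\delta$ small, then $L$ large, then $\beta$ small. $\square$

*Necessity of (4).* Under the prior, $s=p$ almost surely. For consistent procedures, therefore,

$$
\beta_n:=p^{-1}\sum_j\mathbb P(d_j\ne\operatorname{sgn}\mu_j)\to0 .
$$

The statistic $S$ is sufficient, and $(\mu_j/\sigma_j,S)$ has an even log-concave density. By Lemma A.3 and Markov's inequality, for each $\epsilon>0$ only $o(p)$ of the summands in (4) exceed $\epsilon$. Every summand is at most one, so (4) follows.

*Necessity of (5).* Fix $\kappa>0$. Let $M_{ij}=\Omega_{ij}/(\sigma_i\sigma_j)$, and let $A$ be the core of $M$ at level $\kappa n$, with weights $\gamma$. Independently of $\mu$, define the random shift

$$
\zeta_j=\frac{\sigma_j}{\sqrt{2n}}\sum_i\sqrt{\gamma_i}\,\xi_iM_{ij}.
$$

For $j\notin A$, Lemma A.1(b) gives $\mathrm{Var}(\zeta_j/\sigma_j)\ge\kappa/2$. Since $\mathbb P(|\mu_j|\le2\sigma_j)\ge3/4$, adding $\zeta_j$ reverses the sign of $\mu_j$ with probability at least $\alpha_\kappa=\frac34\Phi(-\sqrt{8/\kappa})$.

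Given $\mu$, consider the likelihood ratio of the data under $\mu+\zeta$, averaged over $\zeta$, to the data under $\mu$. Its second moment is $\mathbb E\exp(n\zeta^T\Omega^{-1}\zeta')$. This is at most 2, by Lemma A.1(a) and Lemma A.2 with $b=1/2$. By the Cauchy–Schwarz inequality, when the data are drawn under $\mu+\zeta$, the expected fraction of locations with $d_j\ne\operatorname{sgn}\mu_j$ is at most $\sqrt{2\beta_n}$.

Every other reversed location is a false discovery. Validity at $\mu+\zeta$ therefore implies

$$
q_n\ge\alpha_\kappa(1-|A|/p)-\sqrt{2\beta_n}.
$$

Thus $|A|/p\to1$ for each fixed $\kappa$, while $\|M_A\|_F/p\le\kappa n$ by Lemma A.1(c). Letting $\kappa\to0$ sufficiently slowly gives (5).

*Sufficiency.* Let $m=\lfloor n/4\rfloor$. We first show that (4) also holds with $m$ subjects. Let $C_t$ be the posterior covariance of $\theta=\Omega^{-1/2}\mu$ given $\theta+t^{-1/2}Z$, where $Z$ is standard normal. The Gaussian filtering identity states that

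$$
\frac d{dt}\mathbb EC_t=-\mathbb EC_t^2
$$

(see Lee and Vempala, 2024). For a log-concave prior, $C_t\preceq I/t$ by the inequality of Brascamp and Lieb (1976). So $t\,\mathbb EC_t$ is nondecreasing, and $\mathbb EC_m\preceq(n/m)\mathbb EC_n$. The posterior mean $\hat\mu$ from the pilot group therefore satisfies

$$
\sum_j\mathbb E(\hat\mu_j-\mu_j)^2/\sigma_j^2=o(p). \tag{A9}
$$

Fix $q$ and $\epsilon$, and take $\nu_j=\hat\mu_j1\{|\hat\mu_j|\ge\epsilon\sigma_j\}$. By (A9), $\mathbb E\mathcal E=o(p)$.

Let $D=\{j\in A_n:|\mu_j|\ge2\epsilon\sigma_j\}$, and replace $D$ by the empty set if $|D|<\epsilon p$. By (5),

$$
N(D)\le\|M_{A_n}\|_F/(4\epsilon^3p)=o(n)
$$

uniformly in $\mu$. The density bound gives $\mathbb P(|\mu_j|<2\epsilon\sigma_j)\le4\epsilon$. Together with (A9), this gives $\mathbb E|D\cap H_\nu|\ge\{1-5\epsilon-o(1)\}p$.

Apply Theorem 3.2 conditionally on $\mu$ and $\nu$. The average power is at least $1-7\epsilon-o(1)$. Letting $q,\epsilon\to0$ sufficiently slowly completes the proof. $\square$

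### A.7 Proof of Theorem 4.3

For $b>1$, Lagrange interpolation gives $f(0)=\sum_{i=0}^{k-1}l_if(b^i)$ for every polynomial $f$ of degree less than $k$, where

$$
l_i=\prod_{0\le j<k,\ j\ne i}\frac{b^j}{b^j-b^i}.
$$

As $b\to\infty$, $l_0\to1$ and the other $l_i$ tend to zero.

Consider the signed measure with mass $l_i$ at $b^i$ and mass $-1$ at zero. Its total mass is zero. Normalize its positive and negative parts to probability laws $G_1$ and $G_0$. These laws have the same first $k-1$ moments. Fix $b$ so large that $G_0(\{0\})\ge1-\epsilon/2$, and put $L=b^{k-1}$. Then $G_1$ is supported on $[1,L]$ and $G_0$ on $[0,L]$.

Draw the ratios $\mu_j/a$ independently from $G_0$ or from $G_1$. Let $f_0$ and $f_1$ be the resulting densities of $\sqrt nS_j$ relative to $N(0,1)$. Each is a mixture of the functions $e^{ux-u^2/2}$ over $0\le u\le\tau$, where $\tau=La\sqrt n$. For $c_0\le L^{-2}$ we have $\tau\le1$. Taylor expansion in $u$ and the equality of moments give

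$$
|f_1(x)-f_0(x)|\le C_k\tau^k(1+|x|)^ke^{|x|},\qquad f_0(x)\ge e^{-|x|-1/2}.
$$

The chi-squared divergence for one location is therefore at most $C_k'\tau^{2k}\le C_k'L^{2k}c_0^k/p$. For small $c_0$, the two laws of the sufficient statistic $S$ are within $\epsilon/2$ in total variation.

We always have $R/p\le\mathrm{FDP}+s/p$. Under $G_0$, validity thus gives $\mathbb ER/p\le q+\epsilon/2$. Under $G_1$ it follows that $\mathbb ER/p\le q+\epsilon$. There $s=p$ and $T\le R$, so the power is at most $q+\epsilon$ at some $\mu\in[a,La]^p$. $\square$
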